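# Critical mass and the value of user data in recommender systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Wright (2026) show that additional users have diminishing value to a recommender system that follows the majority within each history group. We determine how far diminishing returns can fail when data are used optimally. There is one target item and payoffs are symmetric. Recommendations can be customized to $K$ histories, and a previous user's ratings of the other items take $D\ge K$ values. Over all priors, the largest gain from adding $m$ users to $N$ is, up to universal constants,
$$\min\{1,\sqrt{K/N}\}\cdot\min\{1,m\sqrt D/N\}.$$
Customization sets the value at stake, while the depth of the database sets how abruptly that value can arrive. For $K\le N^2$, about $2\log_2N$ binary ratings per user are necessary and sufficient for some prior to make one user worth a constant share of the largest possible stake. We also show that learning curves obey a budget and a speed limit, and that every curve satisfying both with enough slack is approximately attainable.

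**Keywords:** recommender system, value of data, learning curve, critical mass, data network effects.

## 1 Introduction

Whether a platform's data protects it from competition depends on the shape of its learning curve. If each user teaches the platform less than the last, a rival with almost as many users can offer almost as good a service. If learning requires a critical mass, a small lead in users can be a large lead in quality.

Lee and Wright (2026) derive a learning curve from a nonparametric model of recommendations. They distinguish the breadth of data, the number of previous users, from its depth, the number of ratings on which a recommendation is conditioned. Depth can have increasing returns. Breadth has diminishing returns in their benchmark, where the platform follows the majority of users who share the target user's history. That rule discards everything the platform could learn from other users and other ratings. This paper asks what restrictions on the returns to breadth remain when it uses them.

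We keep their single target item and symmetric payoffs, and let the platform recommend optimally given an arbitrary prior over populations. We separate two notions of depth. The target user reveals one of $K$ histories. A previous user, who may have rated more items, reveals one of $D\ge K$ profiles along with her rating of the target item.

We make three contributions. First, we construct critical masses. Fix $N$ and any $K\le N^2$. With $2\log_2N+O(1)$ binary ratings per profile, there is a prior under which the first $N$ users generate at most one percent of the attainable value and the first $N+1$ generate at least 99 percent. The value that arrives with this user is of order $\min\{1,\sqrt{K/N}\}$, which is the most that can remain to be learned after $N$ users. The number of ratings cannot be reduced by more than a constant.

Second, we find the largest gain from $m$ additional users, up to universal constants, for all $K$, $D$, $N$ and $m$. For one user it exceeds the ceiling implied by diminishing returns by a factor of order $\min\{N,\sqrt D\}$. The result has a prior-free reading as the largest advantage that a lead in users can secure. It extends to selection among $I$ items within a factor of order $\sqrt{\log(2I)}$.

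Third, we describe entire learning curves. Marginal values satisfy one aggregate constraint, a budget, and one pointwise constraint, a speed limit. Up to constants and an approximation error, these are the only restrictions on an increasing curve.

Section 2 discusses earlier work, Section 3 presents the model and results, and Section 4 concludes. Appendix A contains the proofs.

## 2 Related Literature

Our starting point is Proposition 5 of Lee and Wright (2026). Its first two parts show that, for each population, the value of the majority rule is increasing and concave along odd numbers of matching users. We measure how far that conclusion is from holding for optimal systems. In doing so we identify which reduced-form functions for across-user learning, of the kind used by Hagiu and Wright (2023), this statistical model can support. Colla Rizzi (2025) also combines diminishing returns to observations with superadditive gains from features. Radner and Stiglitz (1984) show that the value of information need not be concave near zero, and Moscarini and Smith (2002) show that marginal value eventually falls exponentially in a fixed finite problem. We bound marginal value at every sample size, uniformly over priors.

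The closest quantitative results come from statistics. The minimax excess risk of classification with $K$ feature values has order $\min\{1,\sqrt{K/N}\}$; Kontorovich and Pinelis (2019) determine it exactly. Separately, Le Cam (1974) and Mammen (1986) study the information in additional observations. Axelrod et al. (2020, 2022) show that $N$ draws on $D$ points can be used to imitate $N+\Theta(N/\sqrt D)$ draws and no more. These two lines bound the value of a user by the *minimum* of $\sqrt{K/N}$ and $\sqrt D/N$, up to constants. We replace the minimum by the product, with each factor capped at one, and prove that the product is attained. The lower bounds of Axelrod et al. allow the test or loss function to be chosen freely, so they do not give this conclusion for a recommendation problem. Our upper bound adapts their idea of shuffling a resampled observation into the data. Feldman et al. (2026) apply sample amplification to estimating data-dependent probabilities. Their lower bounds, like ours, use random codes and the concentration of the number of distinct draws.

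Our critical masses are all-or-nothing transitions in the sense of Reeves et al. (2019) and Niles-Weed and Zadik (2021). We borrow random coding with threshold decoding (Shannon, 1957), soft covering (Han and Verdú, 1993), and the principle that the variance of information governs the width of a transition (Polyanskiy et al., 2010). Threshold secret sharing is due to Shamir (1979). The additional ingredient here is a population in which ratings look noisy at the level of histories, yet the information in the database has almost no variance. It is what lets one short record unlock the recommendations for all $K$ histories.

## 3 Value of additional users

### 3.1 The model

A platform decides whether to recommend a target item. The target user follows the recommendation. She receives $1$ if she likes the item, $-1$ if she dislikes it, and $0$ if nothing is recommended.

**Data**

Each previous user contributes a record $(r,b,y)$. Here $r\in\{1,\dots,K\}$ is her history, $b\in\{1,\dots,B\}$ collects her *side ratings*, and $y\in\{-1,1\}$ is her rating of the target item. We call $(r,b)$ her profile and write $D=KB$. The platform observes only the history of the target user.

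With $C$ binary conditioning items, $K=2^C$. The case $B=1$ is the setting of Section 3.5 of Lee and Wright. Side ratings arise when previous users have rated items that the target user has not. In their complete-data model, ratings of other target items play this role.

**Statistical model**

A correlation structure $p$ is a distribution over the $2D$ records. Let $p_r$ be the probability of history $r$, and let
$$d_r=\sum_b\big(p_{(r,b,1)}-p_{(r,b,-1)}\big)$$
be the probability-weighted payoff from recommending at that history.

An *environment* is a distribution over correlation structures, known to the platform. Nature draws $p$ once, and users are independent draws from $p$. An environment has *full support* if every record has positive probability under each $p$ that it draws.

**Recommender system**

A rule maps $N$ records, $X^N$, to recommendation probabilities $a_r\in[0,1]$, and earns $\mathbb E\sum_ra_rd_r$. Writing $x_+=\max\{x,0\}$, the optimal values with $N$ users and with knowledge of $p$ are
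$$V(N)=\sum_r\mathbb E\big(\mathbb E[d_r\mid X^N]\big)_+,\qquad V(\infty)=\sum_r\mathbb E(d_r)_+ .$$
The marginal value of a user is $\Delta V(N)=V(N+1)-V(N)\ge0$, and the remaining value is $L(N)=V(\infty)-V(N)$. For $N\ge1$, define
$$S(N)=\min\{1,\sqrt{K/N}\},\qquad H(N)=\min\{1,\sqrt D/N\}.$$
We call $S(N)$ the *stake* and $H(N)$ the *speed*.

### 3.2 Two restrictions on learning

**Proposition 1** *In every environment:*

1. *The remaining value satisfies $L(N)\le S(N)$ for all $N\ge1$.*
2. *(Budget.) $\sum_{N\ge1}\Delta V(N)/S(N)\le3$.*
3. *(Speed limit.) $\Delta V(N)\le4S(N)H(N)$ for all $N\ge1$.*

The budget reflects the fact that a history can remain unresolved for long only if little depends on it. For the speed limit, consider a platform that is one user short. It can duplicate a record and act as if its sample were complete. This distorts the distribution of the data by order $\sqrt D/N$. The distortion matters only through the platform's mistakes, whose cost is of order $S(N)$.

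Diminishing returns would impose a much lower ceiling. If $\Delta V$ is nonincreasing, then $(N/2)\Delta V(N)\le L(\lceil N/2\rceil)$, so
$$\Delta V(N)\le3S(N)/N.\tag{1}$$

### 3.3 Critical mass

**Example**

Suppose three histories are equally likely and all users with history $r$ give the rating $\theta_r$. The vector $\theta$ is uniform subject to $\theta_1\theta_2\theta_3=1$. One user reveals one sign, so $V(0)=0$ and $V(1)=3/18$. With probability $2/3$, a second user has a different history and reveals all three signs. Hence $V(2)=7/18$, and the second user is worth more than the first.

The next proposition places such an effect at a prescribed sample size $T$ and makes it as large and abrupt as Proposition 1 permits, up to constants.

**Proposition 2** *For every $\eta\in(0,1)$ there are constants $s>0$ and $A\ge1$, depending only on $\eta$, with the following property. Let $K,B,T\ge1$, and suppose that either*

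*(a) $T\ge A^2$, $D\ge A^2$ and $w=\lceil A/H(T)\rceil$; or*

*(b) $B\ge A\max\{1,T^2/K\}$ and $w=1$.*

*Then there is a full-support environment, with finitely many correlation structures, such that*
$$V(\infty)\ge sS(T),\qquad V(T)\le\eta V(\infty),\qquad L(N)\le\eta sS(N)\ \text{ for all }N\ge T+w.$$
*In particular, $V(T+w)\ge(1-\eta)V(\infty)$.*

For $K\le T^2$, case (b) requires only $2\log_2T+O(1)$ binary ratings per profile. Conversely, if $\Delta V(T)\ge\gamma S(T)$, the speed limit gives $D\ge\gamma^2T^2/16$.

In these environments, a system with diminishing returns must forgo nearly all the value. Since $w\le T$, any sequence of rules whose expected utility is concave in $N$ and nonnegative at $N=0$ earns at most $2\eta V(\infty)$ with $T+w$ users.

To see the difficulty in case (b), suppose we hid the best recommendation policy in the side ratings, so that any $T+1$ records reveal it. A platform with $T$ records could try all $2D$ values of the missing record and obtain a short list of policies. It could then check each against the target ratings it has already seen. The last user is valuable only if the wrong policies fit those ratings about as well as the right one.

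Our construction achieves this in two steps. First, it divides the histories into order $\max\{K,T\}$ types in total, each with a deterministic rating. Side ratings reveal a previous user's type. The target user's type is unobserved, so the payoff at her history is an average of signs, of order $S(T)$. Any candidate population that agrees with the observed types fits their target ratings perfectly.

Second, the construction equalizes what users reveal. Each record contains a symbol from a hidden table, shifted by an unknown number, or *pad*, common to the user's type. The first user of a type reveals that type's taste, but the pad makes her symbol uninformative. A later user of the type reveals nothing new about its taste, but the difference between the two symbols is informative. The two amounts of information are exactly equal, so repeated types do not blur the threshold.

### 3.4 The largest value of additional users

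For given $K$ and $B$, let $G(N,m)$ be the supremum of $V(N+m)-V(N)$ over full-support environments.

**Proposition 3**

1. *There is a universal constant $c>0$ such that, for all $K,B,N,m\ge1$,*
$$c\,S(N)\min\Big\{1,\frac{m\sqrt D}{N}\Big\}\le G(N,m)\le4\,S(N)\min\Big\{1,\frac{m\sqrt D}{N}\Big\}.$$
2. *Suppose $B=1$, the environment has full support, and the vector of history probabilities and the $K$ conditional probabilities of liking the item are mutually independent. Then $\Delta V(N)\le24S(N)/N$.*

When $N\ge\max\{K,\sqrt D\}$, the largest value of one user is of order $\sqrt{KD}/N^{3/2}$. Ratings that cannot be used for customization therefore enter symmetrically with those that can, although the stake does not depend on them.

Part (2) covers Dirichlet priors, which Lee and Wright use in their simulations. These obey (1) up to a constant. Without side ratings, larger marginal values require dependence among the unknowns in part (2).

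The quantity $G$ also has a meaning that involves no prior.

**Corollary 1** *$G(N,m)$ is the smallest $g$ with the following property: for every rule using $N+m$ users, some rule using $N$ users earns at most $g$ less under every strictly positive correlation structure.*

Thus a rival whose proportional deficit in users is small relative to $1/\sqrt D$ can match any rule of the incumbent to within a small fraction of the stake. Once the deficit is of order $1/\sqrt D$, no such guarantee exists.

Next suppose the platform selects at most one of $I\ge2$ target items. Previous users report their history and binary ratings of all $I$ items, and nothing else. Let $G_I(N,m)$ be the corresponding largest gain.

**Corollary 2** *There are universal constants $c,c'>0$ such that*
$$c\le\frac{G_I(N,m)}{S(N)\min\{1,m\sqrt{K2^I}/N\}}\le c'\sqrt{\log(2I)}.$$

The largest marginal value of a user grows exponentially with the size of the catalog until $K2^I$ reaches $N^2$. This holds even without customization.

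### 3.5 Attainable learning curves

No environment has marginal values of order $S(N)H(N)$ at every $N$, since that would violate the budget. The following converse to Proposition 1 shows that the budget can otherwise be spent almost freely.

**Proposition 4** *For every $\eta\in(0,1)$ there are constants $s,c>0$, depending only on $\eta$, with the following property. Let $K,B\ge1$, and let $g(1),g(2),\dots$ be nonnegative numbers with*
$$\sum_{N\ge1}\frac{g(N)}{S(N)}\le1,\qquad g(N)\le c\,S(N)H(N)\ \text{ for all }N.$$
*Then some full-support environment satisfies*
$$\Big|L(N)-s\sum_{n\ge N}g(n)\Big|\le\eta sS(N)\quad\text{for all }N\ge1.$$

The prescribed curve has marginal values $sg(N)$. The budget allows its remaining value at $N$ to be at most $sS(N)$, and the error is a fraction $\eta$ of this bound. One environment works at all sample sizes. The approximation concerns the level of the curve, rather than each increment separately.

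For large $D$, the attainable shapes include S-curves, long convex stretches, and plateaus separated by steep rises. Lee and Wright obtain cascading learning curves by deepening customization as the user base grows. Proposition 4 shows that cascades can also occur when customization is held fixed, even at $K=1$.

## 4 Conclusion

For an optimal recommender with one target item and symmetric payoffs, a budget and a speed limit take the place of diminishing returns. The number of histories bounds the value that remains to be learned. The number of recorded profiles bounds how quickly that value can arrive. Both bounds are attained together, up to constants.

This distinction bears on data access. Before a critical mass, a flat learning curve is consistent with almost all the value lying just ahead. Low measured returns to users therefore do not establish that a further lead is harmless, unless one restricts the environment.

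Our environments are designed worst cases. We do not claim that observed tastes resemble them, or that their optimal rules are easy to compute. The constants are not optimized, and the factor $\sqrt{\log(2I)}$ in Corollary 2 remains unresolved.

## A Appendix - Proofs of Propositions

Logarithms are natural unless a base is shown. Histories of probability zero are omitted from sums.

### A.1 Proof of Proposition 1

**Proof.** Fix $p$ and a history with $d_r\ne0$. By the Chernoff bound, the majority rule errs there with probability at most
$$\Big(1-p_r+\sqrt{p_r^2-d_r^2}\Big)^N\le e^{-Nd_r^2/(2p_r)}.$$
An error costs $|d_r|$, so
$$L(N)\le\mathbb E\sum_r|d_r|e^{-Nd_r^2/(2p_r)}.\tag{2}$$
Each summand is at most $\min\{p_r,\sqrt{p_r/N}\}$, and $\sum_r\sqrt{p_r}\le\sqrt K$. This proves part (1).

Since $L(N)\to0$, exchanging sums and using (2) gives
$$\sum_{N\ge1}\sqrt N\,\Delta V(N)=\sum_{N\ge1}(\sqrt N-\sqrt{N-1})L(N)\le\mathbb E\sum_r\int_0^\infty|d_r|e^{-t^2d_r^2/(2p_r)}dt\le\sqrt{\pi K/2}.$$
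Part (2) follows from $1/S(N)\le1+\sqrt{N/K}$ and $\sum_N\Delta V(N)\le1$.

For part (3), put $n=N+1$. Let $\bar d=\mathbb E[d\mid X^n]$, and let $\hat d$ be the sample analogue of $d$. Let $\mathcal R=\sum_r[(d_r)_+-a_rd_r]$ be the realized loss of the optimal $n$-user rule. That rule follows the sign of $\bar d_r$, so
$$0\le\mathcal R\le\min\{1,\|d-\bar d\|_1\}.\tag{3}$$
Given $p$, the variance of $\hat d_r$ is at most $p_r/n$. By Cauchy–Schwarz,
$$\mathbb E\|d-\hat d\|_1^2\le\mathbb E\sum_r(d_r-\hat d_r)^2/p_r\le K/n.$$
Conditional Jensen gives $\mathbb E\|\bar d-\hat d\|_1^2\le K/n$ as well. Hence $(\mathbb E\mathcal R^2)^{1/2}\le2S(N)$.

A platform with $N$ records can choose two of $n$ positions uniformly, put its first record in both, fill the other positions with its remaining records, and apply the $n$-user rule. Given $p$, the likelihood ratio of this sample to a genuine one is
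$$\Lambda=\binom n2^{-1}\sum_{i<j}\frac{\mathbf 1\{X_i=X_j\}}{p(X_i)}.$$
Under genuine sampling, each summand has mean one conditional on either of its arguments, and second moment at most $2D$. Distinct summands are therefore uncorrelated, and $\mathbb E(\Lambda-1)^2\le2D/\binom n2\le4D/N^2$. Since $L(N)\le\mathbb E[\Lambda\mathcal R]$ and $L(n)=\mathbb E\mathcal R$,
$$\Delta V(N)\le\mathbb E[(\Lambda-1)\mathcal R]\le4S(N)\sqrt D/N.$$
Part (1) also gives $\Delta V(N)\le S(N)$. ■

### A.2 Proof of Proposition 2

We use three lemmas. The first allows zero probabilities in the constructions.

**Lemma 1** *In an environment with finitely many correlation structures, replace each $p$ by $(1-t)p+t\cdot\mathrm{uniform}$. As $t\to0$, the resulting values satisfy $V_t(N)\to V(N)$ for each $N\le\infty$, and $\sup_{N\ge1}|L_t(N)-L(N)|/S(N)\to0$.*

(Proof of Lemma 1.) Each value is a finite sum of continuous functions of $t$. The perturbation multiplies $d$ by $1-t$. If $d$ is always zero, there is nothing more to prove. Otherwise let $d_*$ be the smallest nonzero $|d_r|$ that occurs. By (2), $L_t(N)\le e^{-Nd_*^2/8}$ for all $t\in[0,1/2]$. This controls all large $N$ uniformly. □

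Next consider a *base environment* generated in two stages. A *key* $u$ is drawn, and then $p$ is drawn given $u$, each from a finite set. Suppose that $d=d(u)$ depends only on the key and that $\mathbb Ed_r^2=\delta^2/K^2$ for every $r$. Then $\mathbb E\|d\|_1^2\le\delta^2$. Write $V_0$ and $L_0$ for the base values.

Let $P_u$ be the law of the records given $u$, and let $P$ be their unconditional law. Define
$$W(u,x)=P_u(x)/P(x),\qquad J_n=\log W(u,X^n).$$
A *codebook* is a list of $Q$ independent draws of the key. Each realized codebook defines an environment, in which nature chooses the key uniformly from the list and then draws $p$ as before.

**Lemma 2** *For every $\zeta\in(0,1)$ there is $\kappa\ge1$, depending only on $\zeta$, with the following property. Suppose that for some $\sigma>0$,*
$$\operatorname{Var}J_T\le\sigma^2,\qquad\operatorname{Var}J_{T+w}\le\sigma^2,\qquad\mathbb EJ_{T+w}-\mathbb EJ_T\ge2\kappa(\sigma+1).\tag{4}$$
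*Then for some $Q$, each of $|V(\infty)-V_0(\infty)|$, $|V(T)-V_0(T)|$ and $L(T+w)$ has expectation at most $\zeta\delta$ over codebooks. Moreover, $\mathbb EL(N)\le L_0(N)$ for every $N$.*

(Proof of Lemma 2.) Put $t=\mathbb EJ_T+\kappa\sigma$ and $Q=\lceil e^{t+\kappa}\rceil$. We have $t\ge0$ because $\mathbb EJ_T$ is a mutual information. By Chebyshev's inequality and (4),
$$\Pr(J_T>t)\le\kappa^{-2},\qquad\Pr(J_{T+w}<t+2\kappa)\le\kappa^{-2}.$$
First, $V(\infty)$ averages $Q$ independent terms with mean $V_0(\infty)$ and second moment at most $\delta^2$. Its expected deviation is at most $\delta e^{-\kappa/2}$.

Second,
$$V(T)=\sum_r\sum_xP(x)\Big(\frac1Q\sum_{h=1}^QW(u_h,x)d_r(u_h)\Big)_+,$$
and $V_0(T)$ is the same expression with the inner average replaced by its mean. Split each term according to whether $W\le e^t$. For fixed $r$ and $x$, the expected absolute deviation of the average is at most
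$$\big(e^t\,\mathbb E_u[Wd_r^2]/Q\big)^{1/2}+2\,\mathbb E_u\big[W|d_r|\mathbf 1\{W>e^t\}\big].$$
Multiplication by $W$ converts independent draws of $u$ and $x$ into their joint law. Averaging over $x$, applying Jensen and Cauchy–Schwarz, and summing over $r$ therefore gives
$$\mathbb E|V(T)-V_0(T)|\le\delta(e^{-\kappa/2}+2/\kappa).$$

Third, with $T+w$ records, let the platform act optimally for the first listed key with $W\ge e^{t+2\kappa}$, and recommend nothing if there is none. The true key fails this test with probability at most $\kappa^{-2}$. Each other key is independent of the data and has $\mathbb E_uW=1$. By Markov's inequality, some other key passes with probability at most $(Q-1)e^{-t-2\kappa}\le e^{-\kappa}$. The loss never exceeds $\|d\|_1$, so
$$\mathbb EL(T+w)\le\delta(\kappa^{-2}+e^{-\kappa})^{1/2}.$$
All three bounds are at most $\zeta\delta$ for large $\kappa$.

Finally, the average of the codebook environments is the base environment. Using the base-optimal rule in each of them gives $\mathbb EL(N)\le L_0(N)$. □

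We now define two base environments. Both have $k$ equally likely types, where $k$ is a multiple of $K$ and each history contains $k/K$ types. Type $i$ has a sign $\theta_i$, and its target rating has mean $\varepsilon\theta_i$. The signs are independent and fair. Thus
$$d_r=\frac\varepsilon k\sum_{i\text{ in history }r}\theta_i,\qquad\delta=\varepsilon\sqrt{K/k}.$$

*Plain environment.* The key is $\theta$, and a record reveals the type and the target rating. This needs $k/K$ side values.

*Padded environment.* Let $\varepsilon=1$, let $q$ be even, and let $\ell\ge1$. The key consists of independent uniform residues $\alpha_i$ and $\gamma_{ij}$ modulo $q$, for $i\le k$ and $j\le\ell$. Set $\theta_i=(-1)^{\alpha_i}$. In the second stage, nature draws independent uniform pads $\rho_i$ modulo $q$, once for the whole population. Each user has a uniform *position* $(i,j)$ and reveals
$$(i,\ j,\ \alpha_i,\ \rho_i+\gamma_{ij}).$$
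Her target rating is $\theta_i$ and her history is determined by $i$. The rest of the record needs $(k/K)\ell q^2/2$ side values.

**Lemma 3** *In both base environments,*
$$V_0(\infty)\ge\delta/4,\qquad V_0(n)\le\delta\sqrt{n\delta^2/K},\qquad L_0(n)\le\delta e^{-n\delta^2/(4K)}.\tag{5}$$
*In the plain environment with $\varepsilon\le1/2$,*
$$\mathbb E(J_{n+1}-J_n)\ge\frac{\varepsilon^2}2\Big(1-\frac{2n\varepsilon^2}k\Big),\qquad\operatorname{Var}J_n\le9n\varepsilon^2.\tag{6}$$
*In the padded environment,*
$$\mathbb E(J_{n+1}-J_n)\ge\Big(1-\frac n{k\ell}\Big)\log q,\qquad\operatorname{Var}J_n\le\frac{n^2\log^2q}{k\ell}.\tag{7}$$
*The plain environment with $\varepsilon=1$ satisfies (7) with $q=2$ and $\ell=1$.*

(Proof of Lemma 3.) Let $\mu_i=\mathbb E[\theta_i\mid X^n]$. In both environments the signs are independent under the posterior, and $\mu_i$ depends only on the target ratings of type $i$. Condition on the other signs, and let $P_\pm$ be the laws of the observed types and target ratings given $\theta_i=\pm1$. Bayes' rule gives
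$$\mathbb E\sqrt{1-\mu_i^2}=\sum_x\sqrt{P_+(x)P_-(x)}=\beta^n,\qquad\beta=1-\frac{1-\sqrt{1-\varepsilon^2}}k.$$
Hence $\beta^{2n}\le1-\mathbb E\mu_i^2\le\beta^n$. Since $1-\varepsilon^2/k\le\beta\le1-\varepsilon^2/(2k)$,
$$\mathbb E\mu_i^2\le2n\varepsilon^2/k,\qquad1-\mathbb E\mu_i^2\le e^{-n\varepsilon^2/(2k)}.\tag{8}$$
Reversing one type's sign and target ratings preserves their joint law with the other signs and ratings. Cross terms between types therefore vanish, and
$$\mathbb E\bar d_r^{\,2}=(\delta/K)^2\,\mathbb E\mu_i^2,\qquad\mathbb E(d_r-\bar d_r)^2=(\delta/K)^2(1-\mathbb E\mu_i^2).$$
The last two bounds in (5) follow from $V_0(n)=\frac12\sum_r\mathbb E|\bar d_r|$, (3), and $\varepsilon^2/k=\delta^2/K$. For the first, a sum of fair signs satisfies $\mathbb Ed_r^4\le3(\mathbb Ed_r^2)^2$. Hölder's inequality then gives $\mathbb E|d_r|\ge\delta/(\sqrt3K)$, so $V_0(\infty)\ge\delta/(2\sqrt3)$.

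For the variances we use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). If $Z$ is a function of independent variables and $Z_h$ is any function of all but the $h$th, then $\operatorname{Var}Z\le\sum_h\mathbb E(Z-Z_h)^2$.

In the plain environment, a new record $(i,y)$ changes $J_n$ by
$$\log\frac{1+\varepsilon\theta_iy}{1+\varepsilon\mu_iy}.$$
By Pinsker's inequality, its conditional mean is at least $\varepsilon^2(\theta_i-\mu_i)^2/2$. Together with (8), this gives the first bound in (6). For $\varepsilon\le1/2$, the change is at most $3\varepsilon$ in absolute value. Since $J_n$ is symmetric in the records, Efron–Stein bounds its variance given $\theta$ by $9n\varepsilon^2$. By sign symmetry, its conditional law does not depend on $\theta$. This proves (6).

In the padded environment, condition on the users' positions. Suppose they include $a$ distinct types and $O_n$ distinct positions. Given the true key, the records determine $a$ pads, so they have probability $q^{-a}$. Without the key, they display $a$ independent values $\alpha_i$ and $O_n$ independent shifted symbols, so they have probability $q^{-a-O_n}$. The number of types cancels:
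$$J_n=O_n\log q.$$
In the plain environment with $\varepsilon=1$, we have $J_n=O_n\log2$ directly, with types as positions. A user repeats one of $n$ given positions with probability at most $n/(k\ell)$. This proves the first bound in (7). For the second, apply Efron–Stein to $O_n$, taking $Z_h$ to be one plus the number of distinct positions among the other users. □

**Proof of Proposition 2.** Set
$$\lambda=(\eta/16)^2,\qquad s=\sqrt\lambda/20,\qquad\zeta=(\eta s/18)^2,$$
and take $\kappa$ from Lemma 2. In both cases $w\le T$, so only sample sizes up to $2T$ enter (4). We first choose a base environment that satisfies (4).

*Case (a) with $T>\lambda D$.* Use the plain environment with $k=D$ and $\varepsilon^2=\lambda D/(4T)$. By (6), we may take $\sigma=\sqrt D$, and each increment has mean at least $\lambda D/(16T)$. Since $w\ge AT/\sqrt D$, condition (4) holds when $A\ge64\kappa/\lambda$.

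*Case (a) with $T\le\lambda D$.* Let $k=K\lceil T/(\lambda K)\rceil$, so that $T/\lambda\le k\le D$. If $2k\le D$, use the padded environment with $q=2$ and $\ell=\lfloor D/(2k)\rfloor$. Otherwise use the plain environment with $\varepsilon=1$, and put $\ell=1$. Either choice uses at most $B$ side values and has $k\ell\ge D/4$. By (7), each increment has mean at least $1/2$, and we may take $\sigma=4T/\sqrt D$. Since $\sigma+1\le5/H(T)$, condition (4) holds when $A\ge20\kappa$.

*Case (b).* Use the padded environment with $k=K\lceil T/(\lambda K)\rceil$, the smallest even $q\ge e^{8\kappa}$, and $\ell=\lceil4T^2\log^2q/k\rceil$. By (7), condition (4) holds with $\sigma=1$ and $w=1$. The number of side values needed is at most
$$\frac{q^2}2\Big(1+\frac T{\lambda K}+\frac{4T^2\log^2q}K\Big),$$
which is at most $A\max\{1,T^2/K\}$ for $A$ large in terms of $\eta$.

In all three cases,
$$T\delta^2/K\le\lambda,\qquad\tfrac12\sqrt\lambda\,S(T)\le\delta\le1.\tag{9}$$

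Draw a codebook as in Lemma 2 and put $Z=\sup_{N\ge T+w}L(N)/S(N)$. If $N\le K/\delta^2$, then $S(N)\ge\delta$. If $4^jK/\delta^2<N\le4^{j+1}K/\delta^2$ with $j\ge0$, then $S(N)\ge2^{-j-1}\delta$. Let $N_j=\max\{T+w,\lceil4^jK/\delta^2\rceil\}$. Lemma 2 and (5) give
$$\mathbb EL(N_j)\le\delta\min\{\zeta,e^{-4^j/4}\}\le\delta\sqrt\zeta\,e^{-4^j/8}.$$
Since $L$ is nonincreasing,
$$\mathbb EZ\le\zeta+\sqrt\zeta\sum_{j\ge0}2^{j+1}e^{-4^j/8}\le7\sqrt\zeta.$$
Some codebook therefore satisfies
$$Z+\frac{|V(\infty)-V_0(\infty)|+|V(T)-V_0(T)|}\delta\le9\sqrt\zeta=\frac{\eta s}2.$$
For this codebook, (5) and (9) yield
$$V(\infty)>\delta/5\ge2sS(T),\qquad V(T)\le2\sqrt\lambda\,\delta=\eta\delta/8<\eta V(\infty),\qquad Z<\eta s.$$
All three required inequalities have slack, so Lemma 1 provides full support. ■

### A.3 Proof of Proposition 3

**Proof.** The upper bound in part (1) follows by summing the speed limit and using $L(N)\le S(N)$.

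For the lower bound, note that $G(N,m)$ is nonincreasing in $N$. Indeed, conditional on the first record, the posterior is another full-support environment. The gain from $N+1$ to $N+1+m$ users is the average gain from $N$ to $N+m$ users in these posterior environments.

Suppose some full-support environment has $V(N+w)-V(N)\ge\gamma$. Covering the $w$ users with $\lceil w/m\rceil$ consecutive blocks of length $m$ gives
$$G(N,m)\ge\frac\gamma{\lceil w/m\rceil}\ge\frac\gamma2\min\{1,m/w\}.\tag{10}$$
Take $s$ and $A$ from Proposition 2 with $\eta=1/4$. If $N,D\ge A^2$, case (a) gives $\gamma=sS(N)/2$ with $w\le2A/H(N)$. The claim follows from (10), because $\min\{1,mH(N)\}=\min\{1,m\sqrt D/N\}$.

Otherwise $H(N)\le A^2/N$. Use the plain environment on $\min\{K,N\}$ histories, with one type per history and $\delta=\varepsilon=S(N)/8$. By (5), $L_0(N)\ge\delta/8$ and $L_0(768N)\le\delta e^{-3}<\delta/16$. After applying Lemma 1, we can use (10) with $\gamma=S(N)/128$ and $w=767N$. This completes part (1).

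For part (2), the likelihood factorizes, so the stated independence also holds under the posterior. The optimal decision at $r$ is then that of a one-history problem, whose learning curve we denote by $v_r$. Let $n_r$ be the number of users with history $r$. Given the history probabilities, $n_r$ is binomial with parameters $N$ and $p_r$, and
$$V(N)=\sum_r\mathbb E[p_rv_r(n_r)],\qquad\Delta V(N)=\sum_r\mathbb E[p_r^2\,\Delta v_r(n_r)].$$
Proposition 1 with $K=D=1$, together with $\Delta v_r(0)\le1$, gives $\Delta v_r(n)\le12(n+1)^{-3/2}$. For fixed $p_r$, the binomial formula gives
$$\mathbb E\frac1{n_r+1}\le\frac1{Np_r},\qquad\mathbb E\frac1{(n_r+1)^2}\le\mathbb E\frac2{(n_r+1)(n_r+2)}\le\frac2{(Np_r)^2}.$$
Thus $\mathbb E(n_r+1)^{-3/2}\le2\min\{(Np_r)^{-1},(Np_r)^{-3/2}\}$ by Jensen's inequality. Summing over $r$ gives $\Delta V(N)\le24\min\{1/N,\sqrt K/N^{3/2}\}$. ■

### A.4 Proof of Corollary 1

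**Proof.** If $g$ has the stated property, apply it to the optimal rule of an environment and average over $p$. This gives $G(N,m)\le g$.

Conversely, fix a rule using $N+m$ users and a finite set of strictly positive correlation structures. Against any prior on this set, the optimal $N$-user rule earns at most $G(N,m)$ less. By von Neumann's minimax theorem, one randomized $N$-user rule achieves this against every member of the set. The $N$-user rules form a compact cube, and each $p$ imposes a closed constraint. The finite intersection property gives a rule that works for all $p$. ■

### A.5 Proof of Corollary 2

**Proof.** For the lower bound, take a one-item environment with side ratings $b\in\{-1,1\}^{I-2}$. Give each user an independent fair sign $e$, and let her ratings of items $2,\dots,I$ be $(e,eb_1,\dots,eb_{I-2})$. These ratings reveal $b$, and each of these items has zero expected payoff at every history. The learning curve is unchanged, so Proposition 3 applies with $D=K2^{I-2}$.

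For the upper bound, $d_r$ is now a vector with $I$ coordinates, and (3) becomes
$$\mathcal R\le2\min\Big\{1,\sum_r\|d_r-\bar d_r\|_\infty\Big\}.$$
Nemirovski's inequality (Dümbgen et al., 2010) states that independent centered vectors $\xi_h\in\mathbb R^I$ satisfy
$$\mathbb E\Big\|\sum_h\xi_h\Big\|_\infty^2\le c_0\log(2I)\sum_h\mathbb E\|\xi_h\|_\infty^2$$
for a universal $c_0$. Given $p$, it yields $\mathbb E\|d_r-\hat d_r\|_\infty^2\le4c_0\log(2I)p_r/n$. The argument following (3) then bounds $(\mathbb E\mathcal R^2)^{1/2}$, and hence $L(n)$, by a constant times $\sqrt{\log(2I)}\,S(n)$. The duplication argument applies with $K2^I$ possible records. Summing over $m$ users finishes the proof. ■

### A.6 Proof of Proposition 4

**Proof.** Let $M=\lceil8/\eta\rceil$, and take $s_0$ and $A_0$ from Proposition 2 with tolerance $1/M$. Set
$$F=2(M+1),\qquad s=s_0/\sqrt F,\qquad A=2A_0F,\qquad c=1/(3MA^2).$$
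If $D<A^2$, then $\sum_{n\ge N}g(n)\le3c\sqrt{KD/N}\le S(N)/M$. The environment in which $p$ is known to be uniform has $L=0$ and proves the claim. Assume from now on that $D\ge A^2$.

*Choosing the critical masses.* Put $\nu(n)=g(n)/S(n)$. For each $j\in\{1,\dots,M\}$ for which it exists, let $T_j$ be the first $n$ with $\nu(1)+\dots+\nu(n)\ge j/M$. Since $\nu(n)\le c$, every $T_j$ is at least $3A^2$.

Let $\hat\nu$ put mass $1/M$ at each $T_j$. Its cumulative sums are those of $\nu$ rounded down to multiples of $1/M$. The two measures therefore differ by at most $1/M$ on every interval. Integrating over the level sets of the nonincreasing function $S$ gives
$$\Big|\sum_{n\ge N}g(n)-\frac1M\sum_{j:T_j\ge N}S(T_j)\Big|\le\frac{S(N)}M.\tag{11}$$

*Building the environment.* The larger of $K$ and $B$ is at least $M+1$. From the corresponding set of values, take $M+1$ disjoint blocks of the largest possible equal size. Each block gives a copy of the model with parameters $K'\in[K/F,K]$ and $D'\in[D/F,D]$. Its stake and speed satisfy $S'\ge S/\sqrt F$ and $H'\ge H/\sqrt F$.

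On block $j$, place the environment of Proposition 2(a) with critical mass $T_j$. Denote its values by $V_j$ and $L_j$. Its window satisfies $w_j\le A/H(T_j)\le T_j$. Let nature choose this environment with probability
$$\omega_j=\frac{sS(T_j)}{MV_j(\infty)}\le\frac{sS(T_j)}{Ms_0S'(T_j)}\le\frac1M.$$
With the remaining probability, nature chooses uniform records on the last block. The first record identifies the block, so $L(N)=\sum_j\omega_jL_j(N)$ for $N\ge1$.

*Bounding the error.* Fix $N$ and divide the indices into three groups.

If $T_j\ge N$, then $\omega_jL_j(N)$ lies between $(1-1/M)sS(T_j)/M$ and $sS(T_j)/M$. The total shortfall from the upper values is at most $sS(N)/M$.

If $T_j+w_j\le N$, then $L_j(N)\le s_0S'(N)/M$. The ratio $S/S'$ is nondecreasing, so $\omega_jL_j(N)\le sS(N)/M^2$. These indices contribute at most $sS(N)/M$ in total.

If $T_j<N<T_j+w_j$, then $\max\{N/2,\,N-A/H(N)\}<T_j<N$. This interval contains at most $A/H(N)$ integers, each with $\nu(n)\le2cH(N)$. Its $\nu$-mass is at most $2Ac\le1/M$, so its $\hat\nu$-mass is at most $2/M$. There are thus at most two such indices, and each contributes at most $\sqrt2\,sS(N)/M$.

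Together with (11), the error is at most $6sS(N)/M\le\frac34\eta sS(N)$ for every $N\ge1$. Lemma 1 provides full support within the remaining tolerance. ■

## References

- B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In *International Conference on Machine Learning*, 2020. arXiv:1904.12053.
- B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- G. Colla Rizzi. A theory of the value of data in prediction. Working paper, 2025.
- L. Dümbgen, S. van de Geer, M. Veraar, and J. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117(2):138–160, 2010.
- V. Feldman, S. Kale, M. Majid, and K. Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399, 2026.
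- A. Hagiu and J. Wright. Data-enabled learning, network effects and competitive advantage. *RAND Journal of Economics*, 54(4):638–667, 2023.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3):752–772, 1993.
- A. Kontorovich and I. Pinelis. Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Annals of Statistics*, 47(5):2822–2854, 2019.
- L. Le Cam. On the information contained in additional observations. *Annals of Statistics*, 2(4):630–649, 1974.
- G. Lee and J. Wright. Recommender systems and the value of user data. Working paper, October 2026.
- E. Mammen. The statistical information contained in additional observations. *Annals of Statistics*, 14(2):665–678, 1986.
- G. Moscarini and L. Smith. The law of large demand for information. *Econometrica*, 70(6):2351–2366, 2002.
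- J. Niles-Weed and I. Zadik. It was "all" for "nothing": Sharp phase transitions for noiseless discrete channels. arXiv:2102.12422, 2021.
- Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56(5):2307–2359, 2010.
- R. Radner and J. E. Stiglitz. A nonconcavity in the value of information. In M. Boyer and R. Kihlstrom, editors, *Bayesian Models in Economic Theory*. Elsevier, 1984.
- G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. In *Conference on Learning Theory*, pages 2652–2663, 2019.
- A. Shamir. How to share a secret. *Communications of the ACM*, 22(11):612–613, 1979.
- C. E. Shannon. Certain results in coding theory for noisy channels. *Information and Control*, 1(1):6–25, 1957.
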